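\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}

\begin{document}

\title{Stable Recovery Using Atomic Norm\\ Without Splittability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atomic norm minimization recovers all sparse signals exactly if and only if the sensing matrix has a null space property. Chen proved that the recovery is stable and robust when the atomic set is splittable and the matrix has a stronger null space property. We remove both extra assumptions. For every compact atomic set and almost every matrix, exact recovery alone implies a stable and robust error bound. The constants become universal after logarithmic oversampling: if $m$ Gaussian measurements give exact recovery with probability $1/2$, then $O(m\ln\lambda)$ subgaussian measurements give stable and robust recovery with absolute constants. Here $\lambda$ measures the eccentricity of the atomic ball, and $\lambda\le 2+\sqrt m$ for unit norm tight frames and for rank-one tensors. Neither the exceptional null set nor the logarithm can be removed in general. We also disprove the conjecture that every full spark frame is splittable.
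\end{abstract}

\section{Introduction}
An \emph{atomic set} is a compact set $\Wc$ that spans $\R^d$. Its \emph{atomic norm} \cite{CRPW} is
$$\|z\|_\Wc:=\inf\Big\{\sum_i|c_i|:\ z=\sum_ic_iw_i,\ w_i\in\Wc\Big\},$$
and the unit ball $B_\Wc$ is the convex hull of $\Wc\cup(-\Wc)$. Put $C_\Wc:=\max_{\|z\|_2=1}\|z\|_\Wc$. For $s\ge1$, let $\Sigma_{\Wc,s}$ be the set of linear combinations of at most $s$ atoms, and let
$$\sigma_{\Wc,s}(z):=\inf\{\|z-v\|_\Wc:\ v\in\Sigma_{\Wc,s}\}$$
be the tail of $z$. A vector attaining this infimum, if there is one, is denoted by $z_s$.

A signal $z_0\in\R^d$ is observed through a matrix $A$ as $y=Az_0+e$, where $\|e\|_2\le\epsilon$. Throughout, $\hat z$ is any solution of
\begin{equation}\label{equ:P}\tag{$\text{P}_{\Wc,\epsilon}$}
\min_{z\in\R^d}\|z\|_\Wc\quad\text{subject to}\quad\|Az-y\|_2\le\epsilon .
\end{equation}
When $\epsilon=0$, every $z_0\in\Sigma_{\Wc,s}$ is the unique solution if and only if $A$ has the null space property ($\Wc$-$s$-NSP)
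\begin{equation}\label{equ:nsp}
\|v+h\|_\Wc>\|v\|_\Wc\quad\text{whenever }v\in\Sigma_{\Wc,s},\ Ah=0,\ h\ne0;
\end{equation}
see \cite[Theorem 2.2]{Chen}. To allow tails and noise, Chen \cite{Chen} calls $\Wc$ \emph{$s$-splittable} with constant $\beta>0$ if for all $x,y\in\R^d$,
\begin{equation}\label{equ:split}
\|x+y\|_\Wc\ge\|x_s\|_\Wc-\|y_s\|_\Wc+\beta\big(\|y-y_s\|_\Wc-\|x-x_s\|_\Wc\big).
\end{equation}
The main theorem of that paper is the following.

\begin{theorem}[{\cite[Theorem 2.6]{Chen}}]\label{thm:chen}
Let $\Wc$ be $s$-splittable with constant $\beta$, and let $0<\rho<\beta$. If $\|h_s\|_\Wc\le\rho\|h-h_s\|_\Wc$ whenever $Ah=0$, then
\begin{equation}\label{equ:chen}
\|\hat z-z_0\|_\Wc\le\frac{(1+\beta)(1+\rho)}{\beta(\beta-\rho)}\sigma_{\Wc,s}(z_0)+\frac{2C_\Wc(1+\beta)}{\nu_A(\beta-\rho)}\epsilon,
\end{equation}
where $\nu_A$ is the smallest nonzero singular value of $A$.
\end{theorem}

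Our aim is to derive bounds of this kind from the necessary condition \eqref{equ:nsp} alone, for every atomic set. The estimates involve one scale parameter.

\begin{definition}\label{def:r}
A number $r>0$ is an \emph{admissible radius} if for every $v\in\Sigma_{\Wc,s}$ there is $u\in\Sigma_{\Wc,s}$ with $\|u\|_2\le r$ such that
\begin{equation}\label{equ:u}
v+tu\in\Sigma_{\Wc,s}\quad\text{and}\quad\|v+tu\|_\Wc=\|v\|_\Wc+t\qquad\text{for all }t\ge0.
\end{equation}
\end{definition}

This puts no restriction on $\Wc$, because $r=\max_{w\in\Wc}\|w\|_2$ is always admissible. Indeed, take $u=v/\|v\|_\Wc$, or any sparse vector of atomic norm one if $v=0$. We fix an admissible radius $r$ and write
$$\kappa:=rC_\Wc .$$
Since \eqref{equ:u} forces $\|u\|_\Wc=1$, we have $\kappa\ge1$.

\subsection{Notations}
The null space, spectral norm and pseudoinverse of $A$ are $\Nc(A)$, $\|A\|$ and $A^\dagger$. The Euclidean unit sphere of $\R^d$ is $\Sb^{d-1}$, the canonical basis is $e_1,\dots,e_d$, and $a_+=\max\{a,0\}$. For an index set $J$, the vector $h_J$ agrees with $h$ on $J$ and vanishes elsewhere. A \emph{Gaussian matrix} has independent $N(0,1)$ entries. The Gaussian width of a bounded set $X\subset\R^d$ is $w(X)=\E\sup_{x\in X}\langle g,x\rangle$ with $g\sim N(0,I_d)$.

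\subsection{Examples}
\begin{example}[Sparse Vectors and Low Rank Matrices]\label{exa:cs}
For the canonical basis and $s\le d$, the radius $r=1/\sqrt s$ is admissible. Take $u=\frac1s\sum_{j\in J}c_je_j$, where $J$ has $s$ elements and contains the support of $v$, and the signs $c_j$ agree with those of $v$. The same choice in a singular value decomposition gives $r=1/\sqrt s$ for the nuclear norm on $\R^{n_1\times n_2}$ when $s\le\min\{n_1,n_2\}$.
\end{example}

\begin{example}[Frames]\label{exa:frame}
For a frame $\Fc=\{f_i\}_{i=1}^N$, the program \eqref{equ:P} is the $\ell_1$-synthesis method. If $\Fc$ is a unit norm tight frame, then $r=1$ is admissible. Moreover $\max_i|\langle x,f_i\rangle|\ge\|x\|_2/\sqrt d$ for all $x$, so $C_\Fc\le\sqrt d$ by duality.
\end{example}

\begin{example}[Low Rank Tensors]\label{exa:tensor}
Let $\Wc$ consist of the unit rank-one tensors in $\R^{n_1}\otimes\dots\otimes\R^{n_k}$, so that $d=n_1\cdots n_k$. Then $r=1$ is admissible, and $C_\Wc\le\sqrt d$ because $\Wc$ contains an orthonormal basis. For $k\ge3$ the approximation $z_s$ may fail to exist \cite{dSL}, in which case \eqref{equ:split} is not defined. Our recovery results do not use $z_s$.
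\end{example}

\subsection{Contributions and Organization}
Our first result is Theorem \ref{thm:main}. For every atomic set and Lebesgue almost every $A$, the $\Wc$-$s$-NSP is equivalent to a bound
$$\|\hat z-z_0\|_\Wc\le C_1\sigma_{\Wc,s}(z_0)+C_2\epsilon$$
that is uniform in the signal and the noise. The constants are given in terms of a margin $\gamma(A)$. Under the hypotheses of Theorem \ref{thm:chen} they are no larger than those in \eqref{equ:chen} (Corollary \ref{cor:chen}).

Our second result, Theorem \ref{thm:sub}, makes the constants universal. Suppose that an $m\times d$ Gaussian matrix has the $\Wc$-$s$-NSP with probability at least $1/2$. Then a subgaussian matrix with
$$M\gtrsim m\ln\big(2+\kappa\sqrt{m/d}\big)$$
rows satisfies, with high probability and for all signals simultaneously,
$$\|\hat z-z_0\|_2\le8r\,\sigma_{\Wc,s}(z_0)+\frac{4\epsilon}{\sqrt M}.$$
In Examples \ref{exa:frame} and \ref{exa:tensor} the oversampling factor is $O(\ln(2+\sqrt m))$, whatever the dimension, the number of atoms or their coherence. Theorem \ref{thm:sharp} shows that the logarithm is optimal in general, even if \eqref{equ:P} is replaced by an arbitrary decoder.

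We also settle two questions about frames. Chen, K\"ummerle and Wang \cite[Section 3]{CKW} conjectured that all full spark frames are splittable. Theorem \ref{thm:nosplit} disproves this for every $s$. Chen, Wang and Wang \cite[Theorem 5.5]{CWW} proved that exact recovery implies stable recovery for finite real frames, and this is the one result of their paper that does not cover complex frames. Theorem \ref{thm:complex} shows that the complex statement holds for almost every matrix, but not for every matrix.

The closest precedent for Theorem \ref{thm:main} is due to Liu, Jin and Gu \cite{LJG}. For coordinatewise sparsity penalties, they showed that robust recovery holds on the interior of the set of null spaces giving exact recovery, and that the difference is a null set when the penalty is monotone. We adopt their viewpoint. Flinth \cite{Flinth} obtained stability from an angular separation between the null space and the descent cones, which is automatic for polytopes. The results for polytopes and real frames give no a priori bound on the constants. Other uniform guarantees assume more than exact recovery: a strong null space property \cite[Theorem 2.9]{Chen}, a restricted isometry property \cite{TG}, or a robust width property together with a decomposition of the norm \cite{CM}. For a single signal, the gap between uniqueness and stability is studied in \cite{FNT,NPV}.

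For a single signal, the number of Gaussian measurements is determined by the width of one convex cone \cite{CRPW,ALMT}; see \cite{MBKW} for frames. Uniform recovery involves a nonconvex union of cones. A random subspace can miss a nonconvex cone of large width, such as a large finite union of lines, so the convex theory does not show that exact recovery forces the width to be small. We prove that it does, by combining a thickness property of the union with a Gaussian comparison theorem of Neeman \cite{Neeman}.

Section \ref{sec:recover} proves the almost everywhere theorem. Section \ref{sec:min} gives a lower bound on the number of Gaussian measurements needed for exact recovery. Section \ref{sec:sub} deduces the bound with universal constants, and Section \ref{sec:frame} treats frames. The Appendix contains the example showing that the logarithm is needed.

\section{Recovery Results}\label{sec:recover}
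The directions that a null space has to avoid form the set
$$T:=\{h\in\R^d:\ \|v+h\|_\Wc\le\|v\|_\Wc\text{ for some }v\in\Sigma_{\Wc,s}\}.$$
It is closed under multiplication by real scalars, and it contains $\Sigma_{\Wc,s}$ (take $v=-h$). Put $S:=T\cap\Sb^{d-1}$. Then $A$ has the $\Wc$-$s$-NSP exactly when $\Nc(A)\cap S=\emptyset$. The difficulty is that $S$ need not be closed.

\begin{definition}
Let $\mu(A):=\inf_{h\in S}\|Ah\|_2$ and $\Lambda(A):=\sup_{h\in S}\|Ah\|_2$. The \emph{margin} of $A$ is
$$\gamma(A):=\inf\left\{\frac{\|v+h\|_\Wc-\|v\|_\Wc}{\|h\|_\Wc}:\ v\in\Sigma_{\Wc,s},\ h\in\Nc(A)\setminus\{0\}\right\},$$
with $\gamma(A):=1$ if $A$ is injective.
\end{definition}

The $\Wc$-$s$-NSP gives $\gamma(A)\ge0$, while $\gamma(A)>0$ is the strong null space property of \cite{CWW,Chen}. Our substitute for splittability is the next lemma, which says that $T$ is thick near each of its points at every scale. Enlarging a sparse approximant to absorb the tail is a familiar device in single signal estimates; see for instance \cite{GKM}.

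\begin{lemma}\label{lem:thick}
(a) Let $v$ and $u$ be as in Definition \ref{def:r}. If $\|v+h\|_\Wc\le\|v\|_\Wc+\eta$ with $\eta\ge0$, then $h-tu+b\in T$ whenever $\|b\|_\Wc\le t-\eta$.

(b) For every $h\in S$ there is $u_h\in T$ with $\|u_h\|_2\le1$ such that
$$h-tu_h+b\in T\qquad\text{whenever }t>0\text{ and }\|b\|_2\le t/\kappa .$$
\end{lemma}
\begin{proof}
The vector $v'=v+tu$ lies in $\Sigma_{\Wc,s}$, and
$$\|v'+(h-tu+b)\|_\Wc\le\|v+h\|_\Wc+\|b\|_\Wc\le\|v\|_\Wc+t=\|v'\|_\Wc .$$
This proves (a). For (b), choose $v\in\Sigma_{\Wc,s}$ with $\|v+h\|_\Wc\le\|v\|_\Wc$ and set $u_h=u/r$. If $\|b\|_2\le t/\kappa$, then $\|b\|_\Wc\le t/r$, so (a) applies with $\eta=0$ and with $t/r$ in place of $t$.
\end{proof}

\begin{lemma}\label{lem:two}
Suppose $\|v+h\|_\Wc\le\|v\|_\Wc+\eta$, where $v\in\Sigma_{\Wc,s}$, $h\in\R^d$ and $\eta\ge0$. If $\gamma=\gamma(A)>0$, then
\begin{equation}\label{equ:gam}
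\|h\|_\Wc\le\frac{\eta}{\gamma}+\Big(1+\frac1\gamma\Big)\frac{C_\Wc}{\nu_A}\|Ah\|_2 .
\end{equation}
If $\mu=\mu(A)>0$, then
\begin{equation}\label{equ:mu}
\|h\|_2\le\Big(1+\frac{\Lambda(A)}{\mu}\Big)r\eta+\frac{\|Ah\|_2}{\mu}.
\end{equation}
\end{lemma}
\begin{proof}
Write $h=a+b$ with $a\in\Nc(A)$ and $b\perp\Nc(A)$. Then $\|b\|_\Wc\le C_\Wc\|Ah\|_2/\nu_A$ and
$$\gamma\|a\|_\Wc\le\|v+a\|_\Wc-\|v\|_\Wc\le\eta+\|b\|_\Wc .$$
Adding the bounds on $a$ and $b$ gives \eqref{equ:gam}.

For \eqref{equ:mu}, let $u$ be as in Definition \ref{def:r}. Both $u$ and $h-\eta u$ lie in $T$, the latter by Lemma \ref{lem:thick}(a). Hence
$$\mu\|h-\eta u\|_2\le\|Ah\|_2+\eta\|Au\|_2\le\|Ah\|_2+\eta\Lambda(A)r .$$
It remains to add $\|\eta u\|_2\le r\eta$.
\end{proof}

\begin{lemma}\label{lem:equiv}
The following are equivalent: (i) $\gamma(A)>0$; (ii) $\mu(A)>0$; (iii) every matrix in some neighborhood of $A$ has the $\Wc$-$s$-NSP.
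\end{lemma}
\begin{proof}
Under (i), inequality \eqref{equ:gam} with $\eta=0$ bounds $\|Ah\|_2$ from below on $S$, which is (ii). Under (ii), take $v\in\Sigma_{\Wc,s}$ and $h\in\Nc(A)\setminus\{0\}$. Then $h\notin T$, so $\eta:=\|v+h\|_\Wc-\|v\|_\Wc$ is positive. By \eqref{equ:mu}, $\|h\|_\Wc\le\kappa(1+\Lambda(A)/\mu(A))\eta$, which gives (i).

The equivalence of (ii) and (iii) is the usual description of a conic singular value as a distance to failure; compare \cite[Lemma 2.2]{RBA}. If $\|E\|<\mu(A)$, then $A+E$ annihilates no vector of $S$. Conversely, for $h\in S$ the matrix $A-Ahh^T$ annihilates $h$ and is at distance $\|Ah\|_2$ from $A$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Wc\subset\R^d$ be any atomic set, and let $s,m\ge1$.

(a) If $A\in\R^{m\times d}$ has $\gamma=\gamma(A)>0$, then for every $z_0\in\R^d$ and $\|e\|_2\le\epsilon$,
\begin{equation}\label{equ:main}
\|\hat z-z_0\|_\Wc\le\frac2\gamma\,\sigma_{\Wc,s}(z_0)+\Big(1+\frac1\gamma\Big)\frac{2C_\Wc}{\nu_A}\,\epsilon .
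\end{equation}

(b) The set $Z$ of matrices in $\R^{m\times d}$ that have the $\Wc$-$s$-NSP and have margin zero is a Lebesgue null set.

Consequently, for almost every $A$, the $\Wc$-$s$-NSP is necessary and sufficient for stable and robust recovery by \eqref{equ:P}.
\end{theorem}
\begin{proof}
(a) This is the argument of \cite[Theorem 2.9]{Chen}, carried out in the atomic norm. Let $h=\hat z-z_0$. Since $z_0$ is feasible, $\|\hat z\|_\Wc\le\|z_0\|_\Wc$. So $\|Ah\|_2\le2\epsilon$, and for every $v\in\Sigma_{\Wc,s}$,
\begin{equation}\label{equ:err}
\|v+h\|_\Wc\le\|\hat z\|_\Wc+\|z_0-v\|_\Wc\le\|v\|_\Wc+2\|z_0-v\|_\Wc .
\end{equation}
Apply \eqref{equ:gam} with $\eta=2\|z_0-v\|_\Wc$ and take the infimum over $v$.

(b) The set $\Sigma_{\Wc,s}$ is $\sigma$-compact. Taking projections, so are $S$ and the set of matrices that fail the $\Wc$-$s$-NSP. By Lemma \ref{lem:equiv}, $Z$ consists of the matrices with the $\Wc$-$s$-NSP and $\mu(A)=0$. As $\mu$ is continuous, $Z$ is a Borel set. Injective matrices are not in $Z$, and rank deficient matrices form a null set. By the Lebesgue density theorem, it therefore suffices to show that no $A\in Z$ of rank $m<d$ is a density point of $Z$.

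Fix such an $A$. Let $c=\nu_A/(4\kappa)$ and $0<t\le\nu_A/(6\|A\|)$, so that $t<1/4$. Since $\mu(A)=0$, there is $h\in S$ with $\|Ah\|_2\le t\|A\|$. Put $x=h-tu_h$. Then
$$\tfrac34\le\|x\|_2\le\tfrac54,\qquad\|Ax\|_2\le2t\|A\| .$$
The matrix $A_t=A-Axx^T/\|x\|_2^2$ satisfies $A_tx=0$ and $\|A_t-A\|\le\frac83t\|A\|$.

Let $A'$ be any matrix with $\|A'-A_t\|\le ct$. Since $c\le\|A\|/4$, we have $\|A'-A\|\le3t\|A\|\le\nu_A/2$. Thus $A'$ has rank $m$ and $\nu_{A'}\ge\nu_A/2$. The vector $b=-(A')^\dagger A'x$ satisfies $A'(x+b)=0$ and
$$\|b\|_2\le\frac2{\nu_A}\|(A'-A_t)x\|_2\le\frac2{\nu_A}\cdot\frac54ct\le\frac t\kappa .$$
By Lemma \ref{lem:thick}(b), $x+b\in T$. Also $x+b\neq0$, because $\|b\|_2<1/4$. Hence $A'$ fails the $\Wc$-$s$-NSP.

For all small $t$, the ball of radius $3t\|A\|$ about $A$ thus contains a ball of radius $ct$ that is disjoint from $Z$. So $A$ is not a density point of $Z$.

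Sufficiency in the last assertion follows from (a) and (b). For necessity, take $z_0\in\Sigma_{\Wc,s}$ and $\epsilon=0$.
\end{proof}

Theorem \ref{thm:chen} is a special case. We leave aside injective matrices, for which $\|\hat z-z_0\|_\Wc\le2C_\Wc\epsilon/\nu_A$ holds trivially.

\begin{corollary}\label{cor:chen}
If $\Nc(A)\ne\{0\}$ and the hypotheses of Theorem \ref{thm:chen} hold, then $\gamma(A)\ge(\beta-\rho)/(1+\rho)$, and \eqref{equ:main} implies \eqref{equ:chen}.
\end{corollary}
\begin{proof}
Let $v\in\Sigma_{\Wc,s}$ and $h\in\Nc(A)\setminus\{0\}$. Then $v_s=v$ and $\|h\|_\Wc\le(1+\rho)\|h-h_s\|_\Wc$. By \eqref{equ:split},
$$\|v+h\|_\Wc-\|v\|_\Wc\ge(\beta-\rho)\|h-h_s\|_\Wc\ge\frac{\beta-\rho}{1+\rho}\|h\|_\Wc .$$
With this value of $\gamma$, the noise terms of \eqref{equ:main} and \eqref{equ:chen} coincide. The tail coefficient in \eqref{equ:main} is $2(1+\rho)/(\beta-\rho)$, which is at most the one in \eqref{equ:chen} provided $\beta\le1$. Taking $x=-y_s$ in \eqref{equ:split} gives
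\begin{equation}\label{equ:beta}
\|y-y_s\|_\Wc\ge\beta\|y-y_s\|_\Wc .
\end{equation}
Since $h\ne h_s$, the choice $y=h$ shows that $\beta\le1$.
\end{proof}

\section{Minimum Number of Gaussian Measurements}\label{sec:min}
By Gordon's theorem \cite{Gordon}, a Gaussian matrix with $m\ge(w(S)+2)^2$ rows has the $\Wc$-$s$-NSP with probability at least $1/2$. This section proves a converse, up to a logarithm, for every atomic set. We use the following form of Gaussian noise stability.

\begin{theorem}[Neeman \cite{Neeman}]\label{thm:neeman}
Let $Y_1,\dots,Y_N$ be jointly Gaussian centered vectors in $\R^n$ with $\E Y_iY_j^T=\rho_{ij}I_n$, where $\rho_{ii}=1$ and $\rho_{ij}\ge0$. Let $D_1,\dots,D_N\subset\R^n$ be measurable, and let $H_i=\{y\in\R^n:y_1\le\tau_i\}$ have the same standard Gaussian measure as $D_i$. Then
$$\Pr(Y_i\in D_i\text{ for all }i)\le\Pr(Y_i\in H_i\text{ for all }i).$$
\end{theorem}

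It implies that a Gaussian matrix nearly annihilates some point of any set of large width. We add one coordinate to make the correlations nonnegative, at the cost of one row.

\begin{lemma}\label{lem:hit}
Let $X$ be a nonempty subset of the Euclidean unit ball of $\R^d$, let $G$ be an $m\times d$ Gaussian matrix, and let $0<\delta<1$. Then
$$\Pr\Big(\inf_{x\in X}\|Gx\|_2>2\delta\sqrt{m+1}\Big)\le\exp\Big(-\frac14\Big(w(X)-2\sqrt{(m+1)\ln(1/\delta)}\Big)_+^2\Big).$$
\end{lemma}
\begin{proof}
Passing to a subset of $X$ enlarges the event, and $w(X)$ is the supremum of the widths of the finite subsets. So we may assume that $X$ is finite. Let $n=m+1$ and
$$\tilde x=\frac1{\sqrt2}\Big(x,\sqrt{2-\|x\|_2^2}\Big)\in\R^{d+1},\qquad x\in X .$$
These are unit vectors, and $\langle\tilde x,\tilde y\rangle\ge(\langle x,y\rangle+1)/2\ge0$.

Let $\tilde G=[G_0,\xi]$ be an $n\times(d+1)$ Gaussian matrix with last column $\xi$. Choose, measurably in $\xi$, an $m\times n$ matrix $Q$ with orthonormal rows and $Q\xi=0$. Then $QG_0$ is an $m\times d$ Gaussian matrix, and we take it as $G$. Since $Gx=\sqrt2\,Q\tilde G\tilde x$, the event in the lemma implies
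\begin{equation}\label{equ:event}
\|\tilde G\tilde x\|_2>\delta\sqrt{2n}\quad\text{for all }x\in X .
\end{equation}

By Markov's inequality, the centered ball of radius $\sqrt{2n}$ in $\R^n$ has Gaussian measure at least $1/2$. By a change of variables, the ball of radius $\delta\sqrt{2n}$ has measure at least $\delta^n/2$. On the other hand, with $\tau=\sqrt{2n\ln(1/\delta)}$, the half-space $\{y_1>\tau\}$ has measure at most $e^{-\tau^2/2}/2=\delta^n/2$. Apply Theorem \ref{thm:neeman} to the vectors $\tilde G\tilde x$, with every $D_i$ equal to the complement of the smaller ball. The thresholds $\tau_i$ are at most $\tau$, so \eqref{equ:event} has probability at most
$$\Pr\Big(\max_{x\in X}\langle\tilde g,\tilde x\rangle\le\tau\Big),\qquad\tilde g\sim N(0,I_{d+1}).$$
The maximum is a $1$-Lipschitz function of $\tilde g$. Its mean is at least $w(X)/\sqrt2$, by Jensen's inequality in the last coordinate. Gaussian concentration bounds the last probability by $\exp(-\frac12(w(X)/\sqrt2-\tau)_+^2)$, as claimed.
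\end{proof}

Lemma \ref{lem:hit} produces approximate null vectors, and Lemma \ref{lem:thick} leaves room to correct them to exact ones. We will use the standard estimates \cite[Theorem II.13]{DS} for an $m\times d$ Gaussian matrix with $m\le d$ and $m$-th singular value $s_m(G)$: for $t>0$, each of the events
\begin{equation}\label{equ:ds}
s_m(G)<\sqrt d-\sqrt m-t,\qquad\|G\|>\sqrt d+\sqrt m+t
\end{equation}
has probability at most $e^{-t^2/2}$.

\begin{theorem}\label{thm:width}
Let $\Wc\subset\R^d$ be any atomic set. If an $m\times d$ Gaussian matrix has the $\Wc$-$s$-NSP with probability at least $1/2$, then
\begin{equation}\label{equ:lambda}
w(S)^2\le225\,m\ln\lambda,\qquad\text{where }\lambda:=2+\kappa\sqrt{m/d}.
\end{equation}
\end{theorem}
\begin{proof}
If $d<36m$, the claim follows from $w(S)^2\le d$ and $\lambda\ge2$. Assume $d\ge36m$. With $u_h$ from Lemma \ref{lem:thick}(b), define
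$$X=\big\{\tfrac34h-\tfrac14u_h:\ h\in S\big\}.$$
Every $x\in X$ satisfies $1/2\le\|x\|_2\le1$. Lemma \ref{lem:thick}(b) with $t=1/3$, scaled by $3/4$, gives
\begin{equation}\label{equ:ball}
x+b\in T\setminus\{0\}\quad\text{whenever }x\in X\text{ and }\|b\|_2\le\frac1{4\kappa}.
\end{equation}
Since $S$ is symmetric, $u_h\in T$ and $\|u_h\|_2\le1$, we have $\langle g,u_h\rangle\le\sup_{h'\in S}\langle g,h'\rangle$ for every $g$. Therefore $\frac34w(S)\le w(X)+\frac14w(S)$, that is, $w(X)\ge w(S)/2$.

We have $\sqrt m+2\le3\sqrt m\le\sqrt d/2$. By \eqref{equ:ds} with $t=2$, the event that $G$ has the $\Wc$-$s$-NSP and $s_m(G)\ge\sqrt d/2$ has probability at least $1/2-e^{-2}>1/3$. On this event,
$$\inf_{x\in X}\|Gx\|_2\ge\frac{\sqrt d}{8\kappa}.$$
Otherwise $b=-G^\dagger Gx$ would have norm at most $1/(4\kappa)$ for some $x\in X$, and by \eqref{equ:ball}, $x+b$ would be a nonzero vector in $T\cap\Nc(G)$.

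Let $\delta=\lambda^{-3}$. The inequality of arithmetic and geometric means gives $\lambda^3\ge27\kappa\sqrt{m/d}$, so
$$2\delta\sqrt{m+1}\le\frac{2\sqrt2}{27}\cdot\frac{\sqrt d}{\kappa}<\frac{\sqrt d}{8\kappa}.$$
Thus the probability in Lemma \ref{lem:hit} exceeds $1/3$, which forces
$$\tfrac12w(S)\le w(X)\le2\sqrt{6m\ln\lambda}+2\sqrt{\ln3}.$$
Finally, $m\ln\lambda\ge\ln2$ and $4\sqrt6+4\sqrt{\ln3/\ln2}<15$.
\end{proof}

\section{Subgaussian Measurements}\label{sec:sub}
We call a random matrix \emph{$K$-subgaussian} if its rows $a_i$ are independent, $\E a_ia_i^T=I_d$, and $\E\exp(\langle a_i,x\rangle^2/K^2)\le2$ for every $x\in\Sb^{d-1}$.

\begin{theorem}[Liaw, Mehrabian, Plan and Vershynin \cite{LMPV}]\label{thm:lmpv}
There is an absolute constant $C_0$ with the following property. If $A$ is an $M\times d$ $K$-subgaussian matrix, $X\subset\Sb^{d-1}$ is symmetric and $t\ge0$, then with probability at least $1-2e^{-t^2}$,
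$$\sup_{x\in X}\big|\|Ax\|_2-\sqrt M\big|\le C_0K^2(w(X)+t).$$
\end{theorem}

\begin{theorem}\label{thm:sub}
There are absolute constants $C,c>0$ such that the following holds for every atomic set $\Wc\subset\R^d$, every $s\ge1$ and every admissible radius $r$. Suppose that an $m\times d$ Gaussian matrix has the $\Wc$-$s$-NSP with probability at least $1/2$. Let $A$ be an $M\times d$ $K$-subgaussian matrix with
$$M\ge CK^4\,m\ln\big(2+rC_\Wc\sqrt{m/d}\big).$$
Then with probability at least $1-2\exp(-cM/K^4)$, for all $z_0\in\R^d$, $\epsilon\ge0$ and $\|e\|_2\le\epsilon$,
\begin{equation}\label{equ:sub}
\|\hat z-z_0\|_2\le8r\,\sigma_{\Wc,s}(z_0)+\frac{4\epsilon}{\sqrt M}.
\end{equation}
\end{theorem}
\begin{proof}
Take $C=3600C_0^2$ and $c=1/(16C_0^2)$. By Theorem \ref{thm:width}, $C_0K^2w(S)\le\sqrt M/4$. Apply Theorem \ref{thm:lmpv} to $X=S$ with $t=\sqrt M/(4C_0K^2)$. With the stated probability,
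$$\mu(A)\ge\tfrac12\sqrt M,\qquad\Lambda(A)\le\tfrac32\sqrt M .$$
Let $h=\hat z-z_0$ and $v\in\Sigma_{\Wc,s}$. By \eqref{equ:err}, we may use \eqref{equ:mu} with $\eta=2\|z_0-v\|_\Wc$ and $\|Ah\|_2\le2\epsilon$. This gives $\|h\|_2\le8r\|z_0-v\|_\Wc+4\epsilon/\sqrt M$. Now take the infimum over $v$.
\end{proof}

\begin{remark}
The corresponding result \cite[Corollary 4.7]{Chen} requires splittability, and it counts measurements by the width of a set attached to the stable null space property. Theorem \ref{thm:sub} needs only exact recovery. Its error is Euclidean, and multiplying \eqref{equ:sub} by $C_\Wc$ gives a bound in the atomic norm. In Example \ref{exa:cs}, the tail term has the classical form $\sigma_{\Wc,s}(z_0)/\sqrt s$.
\end{remark}

The next theorem shows that Theorems \ref{thm:width} and \ref{thm:sub} are optimal up to absolute constants, with $m$ and $\ln\lambda$ varying independently. Its proof is in the Appendix.

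\begin{theorem}\label{thm:sharp}
Let $k\ge2$ and $L\ge3$ be integers, and put $m=2k+2$ and $d=k(L+1)$. There is a finite atomic set $\Wc\subset\R^d$ with the following properties, where $s=1$, $r=\max_{w\in\Wc}\|w\|_2$, and $\lambda$ is as in \eqref{equ:lambda}.

(a) An $m\times d$ Gaussian matrix has the $\Wc$-$1$-NSP with probability at least $1/2$, and $\ln\lambda\le15L$. In particular $kL\ge\frac1{45}m\ln\lambda$.

(b) $w(S)^2\ge kL/9$.

(c) Let $D\ge1$. Suppose that with probability at least $1/2$, an $M\times d$ Gaussian matrix $A$ admits maps $\Delta_\epsilon:\R^M\to\R^d$ such that
$$\|\Delta_\epsilon(Az_0+e)-z_0\|_2\le\frac{D\epsilon}{\sqrt M}\quad\text{for all }z_0\in\Wc,\ \epsilon\ge0,\ \|e\|_2\le\epsilon .$$
Then $M\ge kL/(225\ln(3D))$.
\end{theorem}

\section{Signals Sparse in a Frame}\label{sec:frame}
We first specialize Theorem \ref{thm:sub}. Following \cite{Chen}, a frame $\Fc=\{f_i\}_{i=1}^N$ is \emph{$s$-even} if $\|\sum_{j\in J}c_jf_j\|_\Fc=|J|$ for all $|J|\le s$ and all signs $c_j$. Let $F_J$ be the matrix with columns $f_j$, $j\in J$.

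\begin{corollary}\label{cor:frame}
Let $\Fc$ be a unit norm tight frame and $s\le N$. Suppose that with probability at least $1/2$, the $\ell_1$-synthesis method recovers all of $\Sigma_{\Fc,s}$ from $m$ noiseless Gaussian measurements. If $A$ is $K$-subgaussian with $M\ge CK^4m\ln(2+\sqrt m)$ rows, then with probability at least $1-2\exp(-cM/K^4)$, for all $z_0$ and $\|e\|_2\le\epsilon$,
$$\|\hat z-z_0\|_2\le8\,\sigma_{\Fc,s}(z_0)+\frac{4\epsilon}{\sqrt M}.$$
If $\Fc$ is also $s$-even, then the factor $8$ can be replaced by $8\max_{|J|=s}\|F_J\|/\sqrt s$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{thm:sub} and Example \ref{exa:frame}. For the second, note that $r=\max_{|J|=s}\|F_J\|/\sqrt s$ is at most $1$, so it suffices to show that it is admissible. Let $v=\sum_{j\in J}x_jf_j$ with $|J|=s$. Choose signs $c_j$ with $c_jx_j=|x_j|$ and put $u=\frac1s\sum_{j\in J}c_jf_j$. Then $\|u\|_2\le r$, $\|u\|_\Fc=1$ and $v+tu\in\Sigma_{\Fc,s}$. A linear functional $\phi$ of dual norm one with $\phi(u)=1$ must have $\phi(c_jf_j)=1$ for all $j\in J$. Hence
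$$\|v+tu\|_\Fc\ge\phi(v+tu)=\sum_{j\in J}|x_j|+t\ge\|v\|_\Fc+t,$$
and the reverse inequality is the triangle inequality.
\end{proof}

Compared with \cite[Theorem 3.8]{CKW}, this bound contains neither the factor $\sqrt N$ nor an unspecified strong null space constant. The first claim holds with the same proof for the tensors of Example \ref{exa:tensor}. We do not know whether the logarithm is needed for these two classes.

Next we show that splittability can be destroyed by adding one vector to an orthonormal basis. Recall that a frame of $\R^d$ has \emph{full spark} if any $d$ of its vectors are linearly independent.

\begin{theorem}\label{thm:nosplit}
Let $1\le s<d$, $f=\frac35e_1+\frac45e_2$ and $\Fc=\{e_1,\dots,e_d,f\}$.

(a) $\Fc$ is not $s$-splittable for any $\beta>0$. Nevertheless, if $\rho<1$ and $\|h_J\|_1\le\rho\|h_{J^c}\|_1$ for all $h\in\Nc(A)$ and $|J|\le s+2$, then $\gamma(A)\ge(1-\rho)/(1+\rho)$.

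(b) There are unit norm full spark frames arbitrarily close to $\Fc$ that are not $s$-splittable for any $\beta>0$.
\end{theorem}
\begin{proof}
(a) The norm $\|z\|_\Fc$ is the sum of $\sum_{j\ge3}|z_j|$ and the atomic norm of the first two coordinates with respect to $\{e_1,e_2,f\}$. All atoms have atomic norm one. In the plane, the functionals
$$(a,b)\mapsto b,\qquad(a,b)\mapsto a,\qquad(a,b)\mapsto a-\tfrac34b$$
vanish on $e_1$, $e_2$ and $f$, respectively. Each has dual norm one, attained at a single atom up to sign. So their absolute values are the distances to the three lines spanned by the atoms, and the nearest point on each line is unique. For $(7,16)$ the distances are $16,7,5$, and the best approximation is $(12,16)=20f$. For $(5,16)$ they are $16,5,7$, and the best approximation is $16e_2$.

Let $q=100\sum_{j=3}^{s+1}e_j$, which is zero if $s=1$, and put
$$x=7e_1+16e_2+q,\qquad y=-(5e_1+16e_2+q).$$
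An approximation that omits one of $e_3,\dots,e_{s+1}$ has error at least $100$. Hence the best approximations are unique, namely $x_s=20f+q$ and $y_s=-16e_2-q$. Both tails equal $5$ and $x+y=2e_1$. So \eqref{equ:split} would read $2\ge4$.

Every $v\in\Sigma_{\Fc,s}$ is supported on a set $J\supset\{1,2\}$ with $|J|\le s+2$. For $h\in\Nc(A)$, using $\|\cdot\|_\Fc\le\|\cdot\|_1$, we get
$$\|v+h\|_\Fc-\|v\|_\Fc\ge\|h_{J^c}\|_1-\|h_J\|_1\ge\frac{1-\rho}{1+\rho}\|h\|_1\ge\frac{1-\rho}{1+\rho}\|h\|_\Fc .$$

(b) For $t>0$ let $f_t$ be the unit vector in the direction of $f+\sum_{j=3}^dt^je_j$. All its coordinates are nonzero, so $\Fc_t=\{e_1,\dots,e_d,f_t\}$ has full spark. As $t\to0$, the norms $\|\cdot\|_{\Fc_t}$ converge to $\|\cdot\|_\Fc$ uniformly on bounded sets.

Let $|J|=s-1$. If $\{1,2\}\not\subset J$, the span of $f_t$ and $\{e_j\}_{j\in J}$ converges to the span of $f$ and $\{e_j\}_{j\in J}$. Otherwise it converges to the span of $e_i$ and $\{e_j\}_{j\in J}$, where $i$ is the least index outside $J$. So limits of $\Fc_t$-sparse vectors of order $s$ lie in $\Sigma_{\Fc,s}$.

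The best $\Fc_t$-approximations of $x$ and $y$ are bounded. Comparing them with $20f_t+q$ and $-16e_2-q$, we see that their limit points have error at most $5$. By the uniqueness in (a), they converge to $x_s$ and $y_s$. Thus for small $t$, \eqref{equ:split} fails simultaneously for all $\beta\le1$ and all choices of best approximations. It fails for $\beta>1$ by \eqref{equ:beta}, since $y$ has a positive tail.
\end{proof}

Finally, a frame $\{f_j\}$ of $\C^d$ with complex coefficients corresponds to the infinite atomic set $\Wc=\{\zeta f_j:\zeta\in\C,\ |\zeta|=1\}$ in $\R^{2d}$. Part (b) below also shows that the null set in Theorem \ref{thm:main} cannot be dispensed with. For a single signal, failures of the linear rate for nonpolyhedral norms are discussed in \cite{FNT,NPV}.

\begin{theorem}\label{thm:complex}
(a) For every finite frame of $\C^d$ and almost every $A\in\C^{m\times d}$, the $\Wc$-$s$-NSP implies $\gamma(A)>0$, and hence \eqref{equ:main}.

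(b) There are a frame of five vectors in $\C^4$, a matrix $A\in\C^{3\times4}$ with the $\Wc$-$1$-NSP, and signals $z_0$ with $\sigma_{\Wc,1}(z_0)\to0$ for which noiseless recovery gives $\hat z\neq z_0$ and $\|\hat z-z_0\|_\Wc\ge\sigma_{\Wc,1}(z_0)^{2/3}$.
\end{theorem}
\begin{proof}
(a) Repeat the proof of Theorem \ref{thm:main}(b) in $\C^{m\times d}$, with the conjugate transpose $x^*$ in place of $x^T$ in the definition of $A_t$.

(b) Take the frame $\{e_1,e_2,e_3,e_4,(e_1+e_2)/2\}$, whose atomic norm is the complex $\ell_1$ norm. Let $\Nc(A)=\C h$ with $h=(-1+i,-1-i,1,1)$.

Since $2|h_j|<\|h\|_1$ for each $j$, \eqref{equ:nsp} holds for $v\in\C e_j$. By scaling, it remains to check $v=(1,1,0,0)$. For $t\in\C$,
$$\|v+th\|_1=|1-t+it|+|1-t-it|+2|t|\ge2|1-t|+2|t|\ge2 .$$
The second inequality is strict unless $t\in[0,1]$, and the first is strict for real $t\ne0$. So $A$ has the $\Wc$-$1$-NSP.

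For small $\tau>0$ define
$$\delta=\frac{\sqrt{2\tau^3(1-\tau)}}{1-2\tau},\qquad z_0=(1,1,i\delta,-i\delta).$$
Then $\sigma_{\Wc,1}(z_0)\le2\delta$. The convex function $\varphi(t)=\|z_0+th\|_1$ satisfies $\varphi(\bar t)=\varphi(t)$, so a minimizer over $\R$ is a minimizer over $\C$. For real $t$,
$$\varphi(t)=2\sqrt{1-2t+2t^2}+2\sqrt{t^2+\delta^2}.$$
Our choice of $\delta$ gives $\tau^2+\delta^2=\tau^2(1-2\tau+2\tau^2)/(1-2\tau)^2$, and so $\varphi'(\tau)=0$. Thus $\hat z=z_0+\tau h$ solves \eqref{equ:P} with $\epsilon=0$. Its error is $(2+2\sqrt2)\tau$, whereas $(2\delta)^{2/3}=(2+o(1))\tau$ as $\tau\to0$.
\end{proof}

\section{Appendix}
\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We split each point of a fine net on a low dimensional sphere into two very close atoms. Each descent cone then stays near a low dimensional subspace, while the splitting directions together have large width.

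Put $n=kL$, $\theta=100^{-L}$ and $\alpha=\theta^3/2$, and write $\R^d=\R^k\times\R^n$. Let $P\subset\Sb^{k-1}$ be maximal among the symmetric sets whose points are at mutual distance at least $\theta$. Then $P$ is a $\theta$-net of $\Sb^{k-1}$. Its projection to $\R^{k-1}$ is a $\theta$-net of the unit ball, so comparing volumes gives
$$|P|\ge\theta^{-(k-1)}\ge10^{n}\ge2\cdot5^n .$$
Let $H$ be a $\frac12$-net of $\Sb^{n-1}$ with $|H|\le5^n$. Choose a surjection $p\mapsto h_p$ from $P$ to $H$ with $h_{-p}=h_p$, and define
$$\Wc=\{(p,\pm\alpha h_p):\ p\in P\}.$$
This set is symmetric. All atoms have Euclidean length $r=\sqrt{1+\alpha^2}\le\sqrt2$, so all have atomic norm one.

(a) The convex hull of $\Wc$ contains every $(p,0)$ and every $(0,\alpha h_p)$. The convex hull of a $\frac12$-net of a unit sphere contains the centered ball of radius $\frac12$. Hence $\Wc$ spans $\R^d$, and $\|(a,b)\|_\Wc\le2\|a\|_2+2\|b\|_2/\alpha$. It follows that $\kappa\le4/\alpha=8\cdot10^{6L}$. Since $m\le3k\le d$, we get $\ln\lambda\le(6L+1)\ln10\le15L$ and $m\ln\lambda\le45kL$.

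Let $x=(a,b)\in T\setminus\{0\}$. There are $t>0$ and an atom $w=(p,\pm\alpha h_p)$ with $tw+x\in tB_\Wc$. So $x=\sum_jc_j(w_j-w)$ with $c_j\ge0$ and atoms $w_j=(p_j,\pm\alpha h_{p_j})$. Let $\bar c=\sum_{j:\,p_j\ne p}c_j$. Then
$$\|a\|_2\ge-\langle a,p\rangle=\frac12\sum_jc_j\|p_j-p\|_2^2\ge\frac{\bar c\,\theta^2}2,$$
and therefore
$$\operatorname{dist}(b,\R h_p)\le\alpha\bar c\le\theta\|a\|_2 .$$
So the orthogonal projection $x'$ of $x$ onto $V_p=\R^k\times\R h_p$ satisfies $\|x-x'\|_2\le\theta\|x'\|_2$. In particular $x'\ne0$.

There are at most $5^n$ distinct subspaces $V_p$, each of dimension $k+1$. The union of their unit spheres has a $\theta$-net $Y\subset\Sb^{d-1}$ with $|Y|\le5^n(3/\theta)^{k+1}$. Suppose that an $m\times d$ Gaussian matrix $G$ fails the $\Wc$-$1$-NSP and that $\|G\|\le4\sqrt d$. Take a nonzero $x\in T\cap\Nc(G)$, scaled so that $\|x'\|_2=1$. Some $y\in Y$ has $\|x-y\|_2\le2\theta$, and then $\|Gy\|_2\le8\theta\sqrt d$.

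For a fixed unit vector $y$, bounding the Gaussian density by its maximum gives $\Pr(\|Gy\|_2\le\tau)\le(e\tau^2/m)^{m/2}$. We have $m/2=k+1$ and $d/m\le L$. By \eqref{equ:ds} and the union bound, the probability of failure is at most
$$e^{-2d}+5^{kL}\Big(\frac3\theta\Big)^{k+1}\big(64eL\theta^2\big)^{k+1}\le e^{-2d}+\big(192\,eL\,20^{-L}\big)^{k+1}.$$
For $L\ge3$ we have $192\,eL\,20^{-L}<1/5$, so the sum is less than $1/2$.

(b) The difference of the two atoms $(p,\pm\alpha h_p)$ lies in $T$. Thus $X=\{0\}\times H\subset S$, and with $g\sim N(0,I_n)$,
$$w(S)\ge w(X)\ge\frac12\E\|g\|_2\ge\frac12\sqrt{\frac{2n}\pi}\ge\frac{\sqrt n}3 .$$

(c) Suppose $A$ admits such maps. Fix $p\in P$ and let $\epsilon=\alpha\|A(0,h_p)\|_2$. The observation $A(p,0)$ is within $\epsilon$ of the images of both atoms $(p,\pm\alpha h_p)$, which are at distance $2\alpha$ from each other. Hence $2\alpha\le2D\epsilon/\sqrt M$. This holds for every $p$, so
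$$\min_{x\in X}\|Ax\|_2\ge\frac{\sqrt M}D>\frac2{3D}\sqrt{M+1}.$$
Since this event has probability at least $1/2$, Lemma \ref{lem:hit} with $\delta=1/(3D)$ gives
$$\frac{\sqrt n}3\le w(X)\le2\sqrt{2M\ln(3D)}+2\sqrt{\ln2}\le5\sqrt{M\ln(3D)} .$$
Squaring completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, \emph{Inf. Inference} 3 (2014), 224--294.

\bibitem{CM} J. Cahill and D. G. Mixon, Robust width: a characterization of uniformly stable and robust compressed sensing, arXiv:1408.4409.

\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, The convex geometry of linear inverse problems, \emph{Found. Comput. Math.} 12 (2012), 805--849.

\bibitem{Chen} X. Chen, A unified recovery of structured signals using atomic norm, arXiv:2207.06484.

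\bibitem{CKW} X. Chen, C. K\"ummerle and R. Wang, Sparse recovery for overcomplete frames: sensing matrices and recovery guarantees, arXiv:2408.16166.

\bibitem{CWW} X. Chen, H. Wang and R. Wang, A null space analysis of the $\ell_1$-synthesis method in dictionary-based compressed sensing, \emph{Appl. Comput. Harmon. Anal.} 37 (2014), 492--515.

\bibitem{DS} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, North-Holland, 2001, 317--366.

\bibitem{dSL} V. de Silva and L.-H. Lim, Tensor rank and the ill-posedness of the best low-rank approximation problem, \emph{SIAM J. Matrix Anal. Appl.} 30 (2008), 1084--1127.

\bibitem{FNT} J. Fadili, T. T. A. Nghia and T. T. T. Tran, Sharp, strong and unique minimizers for low complexity robust recovery, arXiv:2111.05444.

\bibitem{Flinth} A. Flinth, A geometrical stability condition for compressed sensing, arXiv:1510.08241.

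\bibitem{GKM} M. Genzel, G. Kutyniok and M. M\"arz, $\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed?, \emph{Appl. Comput. Harmon. Anal.} 52 (2021), 82--140.

\bibitem{Gordon} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988, 84--106.

\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, Springer, 2017, 277--299.

\bibitem{LJG} J. Liu, J. Jin and Y. Gu, Robustness of sparse recovery via $F$-minimization: a topological viewpoint, \emph{IEEE Trans. Inform. Theory} 61 (2015); arXiv:1301.0093.

\bibitem{MBKW} M. M\"arz, C. Boyer, J. Kahn and P. Weiss, Sampling rates for $\ell^1$-synthesis, arXiv:2004.07175.

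\bibitem{Neeman} J. Neeman, A multidimensional version of noise stability, \emph{Electron. Commun. Probab.} 19 (2014); arXiv:1307.8082.

\bibitem{NPV} T. T. A. Nghia, H. N. Pham and N. V. Vo, Stable recovery of regularized linear inverse problems, arXiv:2412.11313.

\bibitem{RBA} V. Roulet, N. Boumal and A. d'Aspremont, Computational complexity versus statistical performance on sparse recovery problems, arXiv:1506.03295.

\bibitem{TG} Y. Traonmilin and R. Gribonval, Stable recovery of low-dimensional cones in Hilbert spaces: one RIP to rule them all, arXiv:1510.00504.
\end{thebibliography}

\end{document}
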